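\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\sT{{\sf T}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\normal{{\sf N}}
\def\id{{\rm I}}
\def\ind{\mathbb{I}}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\tr{\operatorname{tr}}
\def\im{\operatorname{Im}}
\def\bg{\mathbf{g}}
\def\bk{\mathbf{k}}
\def\bt{\mathbf{t}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\btx{\tilde{\mathbf{x}}}
\def\btz{\tilde{\mathbf{z}}}
\def\hbv{\widehat{\mathbf{v}}}
\def\bA{\mathbf{A}}
\def\bC{\mathbf{C}}
\def\bE{\mathbf{E}}
\def\bK{\mathbf{K}}
\def\bM{\mathbf{M}}
\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}
\def\bT{\mathbf{T}}
\def\bW{\mathbf{W}}
\def\bZ{\mathbf{Z}}
\def\bDelta{\mathbf{\Delta}}
\def\hbSigma{\widehat{\mathbf{\Sigma}}}

\newtheorem{theorem}{Theorem}
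\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Sharp Limits of Covariance Thresholding for a Flat Sparse Spike}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance thresholding estimates a sparse principal component by applying a nonlinearity to each entry of the sample covariance and extracting the leading eigenvector. Deshpande and Montanari proved that order $s^2\log(p/s^2)$ samples suffice for an $s$-sparse component of constant strength in dimension $p$. We determine how far this can be improved by changing the nonlinearity.

We consider the Gaussian model with one spike of strength $\beta$ whose non-zero entries have equal magnitude. We assume that $s$ and the sample size $n$ are at least a power of $p$, that $\sqrt p/s$ exceeds every power of $\log p$, and that $n\le\beta^{-2}s^2\log^2p$. There is then a sharp threshold at
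\[
n_*=\frac{s^2}{\beta^2}\log\frac{p}{s^2}\quad\text{if } s\ge p^{1/4},\qquad
n_*=\frac{2s^2}{\beta^2}\big(\sqrt{\log p}-\sqrt{\log s}\big)^2\quad\text{if } s\le p^{1/4}.
\]
Below $(1-\eps)n_*$, for every deterministic measurable nonlinearity, the eigenvectors whose eigenvalue is largest in modulus are asymptotically orthogonal to the spike. Above $(1+\eps)n_*$, soft thresholding is consistent provided $n\ge s^4/p$, which holds when $\beta$ is bounded. When $n$ is polynomially smaller than $s^4/p$, sign-preserving nonlinearities have a strictly larger threshold, which we compute. Soft thresholding with a polynomial correction still attains $n_*$.
\end{abstract}

\section{Introduction}

In the rank-one spiked covariance model we observe independent vectors $\bx_1,\dots,\bx_n\in\reals^p$ given by
\begin{align}
\bx_i=\sqrt\beta\,u_i\,\bv+\bz_i ,\label{eq:model}
\end{align}
with $u_i\sim\normal(0,1)$ and $\bz_i\sim\normal(0,\id_p)$ independent. The unknown unit vector $\bv$ has $s$ non-zero entries. Write $\hbSigma=n^{-1}\sum_i\bx_i\bx_i^\sT-\id_p$. When $n$ and $p$ are proportional, the top eigenvector of $\hbSigma$ correlates with $\bv$ only if $\beta>\sqrt{p/n}$ \cite{BBP05,Pau07}. Johnstone and Lu \cite{JL09} showed how to use sparsity by selecting the largest diagonal entries. For fixed $\beta$ and a spike with entries of equal magnitude, this finds the support from order $s^2\log p$ samples \cite{AW09}.

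Krauthgamer, Nadler and Vilenchik \cite{KNV15} proposed to threshold all entries of $\hbSigma$, as in \cite{BL08}, before computing an eigenvector. Deshpande and Montanari \cite{DM16} analyzed this method, including for $n$ much smaller than $p$. For fixed $\beta$ and $s^2<\min(n,p/e)$, they proved that it succeeds once
\begin{align}
n\ge K(\beta)\,s^2\log(p/s^2).\label{eq:DM}
\end{align}
Their constant is not explicit, and they give no converse. Later work bears on the sharpness of \eqref{eq:DM} from two sides.
\begin{description}
\item[For general algorithms,] reductions from planted clique indicate that the factor $s^2$ is unavoidable, up to logarithms \cite{BR13,BB19}. Lower bounds for low-degree polynomials \cite{dKNS20} involve a logarithmic factor but do not identify constants. Novikov \cite{Nov23} showed that the constant in \eqref{eq:DM} can be made arbitrarily small by an enumeration step, at the price of a larger exponent in the running time.
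\item[For covariance thresholding itself,] Feldman, Misiakiewicz and Romanov \cite{FMR24}, building on \cite{CS13,FM19}, found the exact transition when $n\asymp p\asymp s^2$ and the nonlinearity is a fixed, sufficiently regular odd function. Their numerical results suggest that soft thresholding is nearly optimal there. In that regime $\log(p/s^2)$ is bounded.
\end{description}
This leaves the following question in the range where the logarithm in \eqref{eq:DM} diverges.
\begin{quote}
\emph{How many samples does covariance thresholding need, and can another entrywise nonlinearity manage with fewer?}
\end{quote}

We answer it, including the constant, for the flat spikes studied in \cite{AW09,KNV15,FMR24}. We require $n,s\ge p^{\Omega(1)}$, $s\le\sqrt p/(\log p)^{\omega(1)}$ and $n\le \beta^{-2}s^2\log^2p$. Nonlinearities are deterministic, and `leading' refers to the eigenvalue of largest modulus. In this setting:
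\begin{enumerate}
\item No measurable nonlinearity removes the logarithm in \eqref{eq:DM}. For $s\ge p^{1/4}$ the best constant is $K(\beta)=\beta^{-2}$. For smaller $s$ the formula changes.
\item Soft thresholding attains the optimum when $n\ge s^4/p$. Near the optimum it does so at a level \emph{above} the size of the signal entries, so that almost all of them are erased. The analysis of \cite{DM16} is informative only for levels below the signal, and for $p^{1/4}\le s\le p^{1/2-\Omega(1)}$ such levels need at least twice as many samples.
\item When $n$ is polynomially smaller than $s^4/p$, no rule that preserves the signs of the entries is optimal. Subtracting a polynomial from the soft thresholding function restores optimality.
\end{enumerate}
The threshold turns out to be the boundary of Ingster \cite{Ing97} and Donoho and Jin \cite{DJ04} for detecting a sparse normal mixture. A rescaled form of that boundary was found in \cite{JKW17} for a different procedure, which screens the columns of the data before applying PCA.

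Section \ref{sec:results} states the results and Section \ref{sec:strategy} explains the ideas. Section \ref{sec:prelim} collects tools. Section \ref{sec:main} reduces the three main theorems to one general statement, which is proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\section{Algorithm and main results}\label{sec:results}

A \emph{kernel} is a deterministic Borel function $f:\reals\to\reals$. It may depend on $n,p,s,\beta$ in any way. Given a kernel, the algorithm is as follows.
\begin{enumerate}
\item Compute $\bW=\sqrt n\,\hbSigma$.
\item Form the matrix $\bK_f=(f(W_{ij}))_{i,j\le p}$.
\item Return a unit eigenvector $\hbv$ of $\bK_f$ whose eigenvalue is largest in modulus.
\end{enumerate}
The choice in \cite{DM16} is soft thresholding, $\eta_\tau(y)=\operatorname{sgn}(y)(|y|-\tau)_+$. We call $f$ \emph{sign-preserving} if $yf(y)\ge0$ for all $y$. Soft and hard thresholding are examples.

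All limits are as $p\to\infty$, with the other parameters depending on $p$. We set
\begin{align}
\mu\equiv\frac{\beta\sqrt n}{s},\qquad\text{so that}\qquad n=\frac{s^2\mu^2}{\beta^2},
\end{align}
and make two assumptions.
\begin{enumerate}
\item[{\sf A1}] The spike is flat: $v_j=\omega_j/\sqrt s$, where $\omega_j=\pm1$ on a set $S$ of size $s$ and $\omega_j=0$ elsewhere.
\item[{\sf A2}] For a constant $c_0>0$ we have $n,s\ge p^{c_0}$. Further, $\log(p/s^2)/\log\log p\to\infty$ and $\mu\le\log p$.
\end{enumerate}
Under {\sf A1}, $\E W_{ij}=\mu\,\omega_i\omega_j$. The transition occurs at $\mu=O(\sqrt{\log p})$, well inside the range allowed by {\sf A2}. The strength $\beta$ may tend to zero or to infinity.

We resolve ties in step 3 in favor of the algorithm, and define
\begin{align}
\cO(f)\equiv\max\big\{|\<\by,\bv\>|:\ \|\by\|=1,\ \bK_f\by=\pm\|\bK_f\|\,\by\big\}
\end{align}
if $\bK_f\neq0$, and $\cO(f)=0$ otherwise. For matrices, $\|\cdot\|$ is the operator norm.

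\begin{definition}
A sequence of kernels \emph{succeeds} if $\|\lambda_p^{-1}\bK_f-\bv\bv^\sT\|\to0$ in probability, for some deterministic $\lambda_p>0$. It \emph{fails} if $\cO(f)\to0$ and $\<\bv,\bK_f\bv\>/\|\bK_f\|\to0$ in probability, where $0/0=0$.
\end{definition}

Success implies $|\<\hbv,\bv\>|\to1$. Failure implies $\min_{a\in\reals}\|a\bK_f-\bv\bv^\sT\|\to1$, since this norm is at least $|a|\|\bK_f\|-1$ and at least $1-|a\<\bv,\bK_f\bv\>|$. In that case no multiple of $\bK_f$ estimates $\beta\bv\bv^\sT$ asymptotically better than the zero matrix.

\subsection{The achievable sample size}

Define
\begin{align}
\mu_*\equiv\begin{cases}\sqrt{\log(p/s^2)}&\text{if } s\ge p^{1/4},\\
\sqrt{2\log p}-\sqrt{2\log s}&\text{if } s\le p^{1/4},\end{cases}
\qquad n_*\equiv\frac{s^2\mu_*^2}{\beta^2},\qquad
\tau_*\equiv 2\mu_*\wedge\sqrt{2\log p}.
\end{align}
Let $Z\sim\normal(0,1)$, let $H_k$ be the orthonormal Hermite polynomials, and put $D=\lceil60/c_0\rceil$. The \emph{corrected} soft thresholding function is
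\begin{align}
\eta^\circ_\tau\equiv\eta_\tau-\sum_{k<D}\E\{\eta_\tau(Z)H_k(Z)\}\,H_k .
\end{align}

\begin{theorem}\label{thm:upper}
Assume {\sf A1}, {\sf A2} and $n\ge(1+\eps)n_*$ for a fixed $\eps>0$. Then $\eta^\circ_{\tau_*}$ succeeds. If moreover $n\ge s^4/p$, in particular if $\beta$ is bounded, then $\eta_{\tau_*}$ succeeds.

In either case, let $\hbSigma'$ be computed from $\lceil n/\log p\rceil$ further samples. With probability $1-o(1)$,
\[
\big\{j:\ |(\hbSigma'\hbv)_j|\ge\beta/(2\sqrt s)\big\}=S .
\]
\end{theorem}

The last step is the one used in \cite{DM16}. The level $\tau_*$ depends only on $p$ and $s$.

\subsection{A lower bound for all kernels}

\begin{theorem}\label{thm:lower}
Assume {\sf A1}, {\sf A2} and $n\le(1-\eps)n_*$ for a fixed $\eps>0$. Then every sequence of kernels fails. In particular, $\sup_f\E\,\cO(f)\to0$, where the supremum is over all Borel functions.
\end{theorem}

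No symmetry, smoothness or integrability is required of $f$. If $s=p^\alpha$ and $\mu^2=2r\log p$, then Theorems \ref{thm:upper} and \ref{thm:lower} place the transition at
\begin{align}
r=\rho(\alpha)\equiv\begin{cases}\tfrac12-\alpha&\text{if }\tfrac14\le\alpha<\tfrac12,\\
(1-\sqrt\alpha)^2&\text{if }0<\alpha\le\tfrac14 .\end{cases}
\end{align}
This is the boundary of \cite{Ing97,DJ04} for detecting $s$ means of size $\mu$ among $p$ standard normal variables.

\begin{remark}
Theorem \ref{thm:lower} concerns the three-step algorithm above. It does not bound arbitrary post-processing of $\hbv$, and by \cite{Nov23} it cannot extend to all polynomial-time algorithms. Other eigenvalues of $\bK_f$ are covered only to the extent stated in Remark \ref{rem:other}. All our results remain true, with the same proofs, if the diagonal of $\bK_f$ is set to zero as in \cite{FMR24}.
\end{remark}

\subsection{Other threshold levels and sign-preserving kernels}

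\begin{theorem}\label{thm:soft}
Assume {\sf A1} and {\sf A2}. Let $s=p^{\alpha+o(1)}$, $n=p^{\nu+o(1)}$ and $\mu^2=(2r+o(1))\log p$, with $\alpha\in(0,1/2)$ and $\nu,r>0$ fixed.
\begin{enumerate}
\item[(i)] Let $\tau^2=(2t+o(1))\log p$, with $t\ge0$ fixed, and
\begin{align}
\psi_+(t)\equiv\alpha-(\sqrt t-\sqrt r)_+^2-\max\Big\{0,\ \frac{1-t}2,\ 1-t-\frac\nu2\Big\}.
\end{align}
Then $\eta_\tau$ succeeds if $\psi_+(t)>0$ and fails if $\psi_+(t)<0$.
\item[(ii)] Suppose $\nu<4\alpha-1$. Then
\begin{align}
\rho_+(\alpha,\nu)\equiv\big(\sqrt{1-\nu}-\sqrt{\alpha-\nu/2}\big)^2>\rho(\alpha).
\end{align}
If $r>\rho_+(\alpha,\nu)$, then $\eta_\tau$ succeeds for $\tau^2=2(1-\nu)\log p$. If $r<\rho_+(\alpha,\nu)$, then every sequence of sign-preserving kernels fails.
\end{enumerate}
\end{theorem}

\begin{remark}
The error bound of \cite{DM16} contains the bias term $s\tau/\sqrt n$, which is smaller than $\beta$ only if $\tau<\mu$. By part (i), such a level fails when $r<1-2\alpha$. For $\alpha\ge1/4$ this value equals $2\rho(\alpha)$. In part (ii), the ratio $\rho_+/\rho$ is unbounded as $\alpha\uparrow1/2$ with $\nu<1$ fixed.
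\end{remark}

\section{Algorithm intuition and proof strategy}\label{sec:strategy}

This section is heuristic, apart from the definitions. Regard the entries that survive thresholding at level $\tau$ as the edges of a graph, and ignore logarithmic factors. A typical vertex has degree
\[
d=d(\tau)\equiv p\,e^{-\tau^2/2}.
\]
A vertex of $S$ has $se^{-(\tau-\mu)_+^2/2}$ neighbors in $S$, and the signs of these edges agree with $\bv\bv^\sT$. They produce an eigenvalue of that size. With independent edges the noise would have norm $1\vee\sqrt d$. However, the entries are inner products in $\reals^n$, and the linear part of $\eta_\tau$ contributes a matrix of rank $n$ with norm about $d/\sqrt n$. This suggests the signal-to-noise ratios
\begin{align}
\Psi(\tau)&\equiv\frac{s\,e^{-(\tau-\mu)_+^2/2}}{b(\tau)},& b(\tau)&\equiv1\vee\sqrt d,\label{eq:Psi}\\
\Psi_+(\tau)&\equiv\frac{s\,e^{-(\tau-\mu)_+^2/2}}{b_+(\tau)},& b_+(\tau)&\equiv1\vee\sqrt d\vee\frac d{\sqrt n},\label{eq:Psiplus}
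\end{align}
for $\eta_\tau^\circ$ and $\eta_\tau$ respectively. The function $\Psi$ increases until either $\tau=2\mu$ or $d=1$. These two possibilities give the two formulas for $\mu_*$.

For the upper bound it suffices to control the noise up to logarithmic factors. We do so by decoupling and a matrix concentration inequality. This approach to kernel matrices is also used in \cite{KRM25}.

The lower bound needs more than a comparison of signal and noise. In a Wigner matrix, $\|\bK\bv\|$ is a constant fraction of $\|\bK\|$ even when there is no signal, so norm bounds alone do not give $\cO(f)\to0$. The limit theorems of \cite{CS13,FM19,LY22,DLMY23} impose assumptions on the kernel that an arbitrary sequence need not satisfy.

We therefore extract regularity from the matrix itself. Rescale $f$ so that $\|\bK_f\|\le1$ with probability bounded below. This alone forces a variance bound, a Lindeberg condition, and bounds on the low Hermite coefficients of $f$. These suffice to show that, below $n_*$, the spectral measure of $\bK_f$ at $\bv$ approaches the empirical eigenvalue distribution. A leading eigenvector correlated with $\bv$ would then create an atom of the limiting distribution at a point of maximal modulus. We exclude this with a resolvent identity in the style of \cite{CS13}, splitting the Hermite degrees according to the size of $n^k/p$ as in \cite{LY22}.

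\section{Proof preliminaries}\label{sec:prelim}

\subsection{Notation}

Assumptions {\sf A1} and {\sf A2} are in force from now on. Put $\ell=\log p$. The letter $C$ denotes constants independent of $p$. We write $a\prec b$ if $a\le\ell^Cb$ for some $C$ and all large $p$, and $a\lll b$ if $\ell^Ca/b\to0$ for every $C$. Thus $s\lll\sqrt p$. A quantity is \emph{negligible} if it is $O(p^{-C})$ for every $C$.

The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise absolute value and entrywise power of $\bA$ are $|\bA|$ and $\bA^{\circ k}$. We let $N=[p]\setminus S$ and
\[
\kappa=\frac\beta s=\frac\mu{\sqrt n},\qquad\delta=\ell^2n^{-1/4}.
\]
By the choice of $D$, $(C\delta)^D\le p^{-10}$ for large $p$. For a kernel of polynomial growth we set
\[
a_k=\E f(Z)H_k(Z),\qquad\sigma^2=\E f(Z)^2=\sum_ka_k^2,\qquad B=\max_{k<D}|a_k|\,n^{-k/4}.
\]
The columns of the data matrix are $\btx_j=\omega_j\sqrt\kappa\,\bu+\btz_j$, where $\bu,\btz_1,\dots,\btz_p$ are independent $\normal(0,\id_n)$. For $i\ne j$ we have $W_{ij}=\<\btx_i,\btx_j\>/\sqrt n$.

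\subsection{Preliminary facts}

Call a subfamily of $\bu,\btz_1,\dots,\btz_p$ \emph{typical} if two conditions hold. Its Gram matrix, divided by $n$, is entrywise within $\ell/\sqrt n$ of the identity, and the matrix with these columns has norm at most $2(\sqrt n+\sqrt p)$. By Bernstein's inequality and \cite[Corollary 5.35]{Ver12}, this fails with negligible probability. The variables that we integrate below have second moments bounded by a power of $p$. Atypical families therefore contribute negligible amounts, and whenever we condition on a family we take it to be typical.

Call a Gaussian vector \emph{$\delta$-standard} if the entries of its mean are at most $\delta$ in modulus and its covariance is entrywise within $\delta^2$ of the identity. Let $j\notin J\subset[p]$, and condition on $\bu$ and $(\btz_i)_{i\in J}$. The variables $W_{ij}$, $i\in J$, are then jointly Gaussian, with means $\omega_j\sqrt{\kappa/n}\,\<\bu,\btx_i\>$ and covariances $\<\btx_i,\btx_l\>/n$. Hence
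\begin{align}
(W_{ij}-\mu\,\omega_i\omega_j)_{i\in J}\quad\text{is $\delta$-standard.}\label{eq:standard}
\end{align}
If $J\subset N$, this also holds without conditioning on $\bu$, because $\btx_j\sim\normal(0,(1+\kappa\omega_j^2)\id_n)$.

\begin{lemma}\label{lem:compare}
Fix $m$. Let $\bg\in\reals^m$ be $\delta$-standard, let $\bg_0\sim\normal(0,\id_m)$, and suppose $|F(\by)|\le p^C(1+\|\by\|)^C$.
\begin{enumerate}
\item[(a)] $|\E F(\bg)-\E F(\bg_0)|\le C\delta\ell\;\E|F(\bg_0)|$, up to a negligible term.
\item[(b)] If $F_k$ is the Hermite component of $F$ of total degree $k$, then $|\E F(\bg)|\le C\sum_k(C\delta)^k\|F_k\|_{L^2}$.
\end{enumerate}
In particular, for $m=2$ and a kernel with the same growth bound,
\begin{align}
|\E f(g_1)f(g_2)|\prec B^2+p^{-10}\sigma^2.\label{eq:pair}
\end{align}
\end{lemma}

\begin{proof}
On $[-\ell,\ell]^m$ the ratio of the two densities is $1+O(\delta\ell)$. The complement has negligible probability under both laws. This gives (a).

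Let $\bg$ have mean $\mathbf m$ and covariance $\id+\bE$. The numbers $\E H_{\mathbf a}(\bg)$, for multi-indices $\mathbf a$, have generating function
\begin{align}
\sum_{\mathbf a}\E H_{\mathbf a}(\bg)\frac{\bt^{\mathbf a}}{\sqrt{\mathbf a!}}=\exp\big(\<\bt,\mathbf m\>+\<\bt,\bE\bt\>/2\big).\label{eq:gen}
\end{align}
Put $\theta=\delta\sqrt{2m}$ and $\bg'\sim\normal(\mathbf m/\theta,\id+\bE/\theta^2)$. By \eqref{eq:gen}, $\E H_{\mathbf a}(\bg)=\theta^{|\mathbf a|}\E H_{\mathbf a}(\bg')$. Since $\|\bE/\theta^2\|\le1/2$ and $\|\mathbf m/\theta\|\le1$, the density of $\bg'$ with respect to $\bg_0$ has bounded $L^2$ norm. That is, $\sum_{\mathbf a}(\E H_{\mathbf a}(\bg'))^2\le C$. Parseval's identity and Cauchy--Schwarz give (b). For $F(\by)=f(y_1)f(y_2)$ the bound in (b) is at most $C(\sum_k|a_k|(C\delta)^k)^2$, which yields \eqref{eq:pair}.
\end{proof}

For $J\subset N$ and $\bx\in\reals^n$, let $\bk(\bx)=(f(\<\bx,\btx_i\>/\sqrt n))_{i\in J}$. Define
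\[
\bC_J\equiv\E_\bx\,\bk(\bx)\bk(\bx)^\sT,\qquad\bx\sim\normal(0,\id_n),
\]
and write $\bC=\bC_N$. Let $\bT$ be the Gram matrix of the unit vectors $\btx_i/\|\btx_i\|$, $i\in J$, and let $\gamma_i=\|\btx_i\|/\sqrt n$. Mehler's formula gives
\begin{align}
\bC_J=\sum_{k\ge0}\bDelta_k\bT^{\circ k}\bDelta_k,\qquad\bDelta_k={\rm diag}\big(\E f(\gamma_iZ)H_k(Z)\big)_{i\in J}.\label{eq:mehler}
\end{align}
Every term is positive semidefinite.

The last tool is a consequence of Rudelson's inequality \cite[Theorem 5.48]{Ver12}.

\begin{lemma}\label{lem:rows}
Let $\bA$ have $m\le p$ independent rows $\mathbf a_i$, with a common second moment matrix $\bM$. Then
$\E\|\bA\|\le(m\|\bM\|)^{1/2}+C(\ell\;\E\max_i\|\mathbf a_i\|^2)^{1/2}$.
\end{lemma}

\section{Proof of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:soft}}\label{sec:main}

All three theorems follow from the next one, which makes the ratios \eqref{eq:Psi} and \eqref{eq:Psiplus} rigorous.

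\begin{theorem}\label{thm:general}
Assume {\sf A1} and {\sf A2}, and let $0\le\tau\le\ell$.
\begin{enumerate}
\item[(a)] If $\Psi(\tau)\ggg1$, then $\eta^\circ_\tau$ succeeds. If $\Psi_+(\tau)\ggg1$, then $\eta_\tau$ succeeds.
\item[(b)] If $\sup_{y\ge0}\Psi(y)\lll1$, then every sequence of kernels fails. If $\sup_{y\ge0}\Psi_+(y)\lll1$, then every sequence of sign-preserving kernels fails. If $\Psi_+(\tau)\lll1$, then $\eta_\tau$ fails.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $\mu\ge(1+\eps')\mu_*$ for a fixed $\eps'\in(0,1)$. Put $L=\log(p/s^2)$.

If $s\ge p^{1/4}$, then $\tau_*=2\sqrt L$, $d=s^4/p$ and $(\tau_*-\mu)_+\le(1-\eps')\sqrt L$. Hence $\Psi(\tau_*)\ge e^{\eps'L/2}\ggg1$. If $s\le p^{1/4}$, then $d=1$ and $\mu_*\ge\sqrt{2\log s}$, so $(\tau_*-\mu)_+\le(1-\eps')\sqrt{2\log s}$. Hence $\Psi(\tau_*)\ge s^{\eps'}\ggg1$. When $n\ge s^4/p$ we have $d\le n$, so $\Psi_+(\tau_*)=\Psi(\tau_*)$. For bounded $\beta$, eventually $n\ge s^2\ge s^4/p$. Theorem \ref{thm:general}(a) now gives the first part.

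Given $\hbv$, each coordinate of $\hbSigma'\hbv-\beta\<\bv,\hbv\>\bv$ is an average of $\lceil n/\ell\rceil$ independent centered variables with sub-exponential norm at most $C\sqrt{1+\beta}$. By Bernstein's inequality, with probability $1-o(1)$ all coordinates are at most $C\ell\sqrt{(1+\beta)/n}$ in modulus. The ratio of this bound to $\beta/\sqrt s$ is $C\ell\sqrt{s^{-1}+\kappa}/\mu\to0$. Since $|\<\bv,\hbv\>|\to1$, the support is recovered.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $s=p^\alpha$, $\mu^2=2r\ell$ and $y^2=2t\ell$. Then $\Psi(y)=p^{\psi(t)}$, where
\[
\psi(t)=\alpha-(\sqrt t-\sqrt r)_+^2-(1-t)_+/2 .
\]
This function increases up to $t=4r\wedge1$ and is non-increasing afterwards. Its maximum is $\alpha-\frac12+r$ if $r\le\frac14$, and $\alpha-(1-\sqrt r)_+^2$ otherwise. The maximum is continuous and strictly increasing in $r\in[0,1]$, and vanishes at $r=\rho(\alpha)$.

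By hypothesis $r\le(1-\eps)\rho(\alpha)$. For $\alpha\ge1/4$ we obtain $\sup\Psi\le e^{-\eps L/2}\lll1$. For $\alpha\in[c_0,1/4]$, compactness gives $\sup\Psi\le p^{-1/C}$. Apply Theorem \ref{thm:general}(b). The uniform statement follows by choosing a nearly maximizing kernel for each $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
We have $\Psi_+(\sqrt{2t\ell})=p^{\psi_+(t)+o(1)}$, uniformly for bounded $t$. This gives (i).

In (ii) we have $\alpha>1/4$ and $\nu<2\alpha<1$. The function $\psi_+$ increases on $[0,1-\nu]$ and equals $\psi$ beyond. So if $4r\le1-\nu$, its maximum is
\[
\psi_+(1-\nu)=\alpha-\nu/2-(\sqrt{1-\nu}-\sqrt r)_+^2 .
\]
For every $r$, this expression has the sign of $r-\rho_+$. The condition $\nu<4\alpha-1$ gives $4\rho_+<1-\nu$. Since $\Psi_+(y)$ is non-increasing for $y\ge\sqrt{2\ell}$, both claims about success and failure follow from Theorem \ref{thm:general}. Finally, at $r=\rho(\alpha)$ the function $\psi$ attains its maximum value $0$ only at $t=2-4\alpha<1-\nu$. Hence $\psi_+(1-\nu)<0$ for this $r$, that is, $\rho(\alpha)<\rho_+$.
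\end{proof}

\section{Proof of Theorem \ref{thm:general}(a)}\label{sec:upper}

Let $f$ be $\eta_\tau^\circ$ or $\eta_\tau$. Both are odd, so after changing the signs of some columns we may assume $\omega_j=1$ on $S$. Put
\[
\pi_0=e^{-\tau^2/2},\qquad\pi_1=e^{-(\tau-\mu)_+^2/2},\qquad\bar f=\E f(\mu+Z).
\]
The hypothesis gives $s\pi_1\ggg1$ and $s\pi_1\ggg\sqrt{p\pi_0}\ge s\pi_0$.

Gaussian tail bounds show that the Hermite coefficients of $\eta_\tau$ of degree less than $D$ are $\prec\pi_0$ in modulus. They also give $\E(\mu+Z-\tau)_+\ge\pi_1/(C\ell^2)$ and $\E(-\mu-Z-\tau)_+\le\pi_0$. Consequently, for both kernels,
\begin{align}
\sigma^2\prec\pi_0,\qquad\E|f(\mu+Z)|+\E f(\mu+Z)^2\prec\pi_1,\qquad\pi_1\prec\bar f .\label{eq:softmoments}
\end{align}
Moreover $B=0$ for $\eta_\tau^\circ$, while $B\prec\pi_0n^{-1/4}$ for $\eta_\tau$ because $a_0=0$.

We show that $\bE=\bK_f-s\bar f\,\bv\bv^\sT$ satisfies $\E\|\bE\|\lll s\pi_1$. By \eqref{eq:softmoments}, this proves success with $\lambda_p=s\bar f$.

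Outside an event of negligible probability, all entries of $\bW$ are $O(\ell)$, so all entries of $\bE$ are $\prec1$ in modulus. This handles the diagonal. A matrix with zero diagonal equals four times the average, over all subsets $I$, of its restriction to $I\times I^c$. It therefore suffices to bound $\E\|\bE_{IJ}\|$ for disjoint sets $I,J$, each contained in $S$ or in $N$.

Given $\bu$ and $\btz_j$, the entries of row $j$ of $\bE_{IJ}$ are independent. By \eqref{eq:standard}, Lemma \ref{lem:compare}(a) and Bernstein's inequality, the expected maximal squared row norm is $\prec1+s\pi_1$ if $I,J\subset S$, and $\prec1+d$ otherwise. Given $\bu$ and $(\btz_i)_{i\in J}$, the rows are independent and identically distributed. Let $\bM$ be their second moment matrix. We apply Lemma \ref{lem:rows} in three cases, omitting terms of order $p^{-9}$ from $\|\bM\|$.

\emph{Signal block: $I,J\subset S$.} The diagonal of $\bM$ is $\prec\pi_1$. Since $f(\mu+Z)-\bar f$ is centered, Lemma \ref{lem:compare}(a) shows that the other entries are $\prec\delta\pi_1^2$ in modulus. Hence $\|\bM\|\prec\pi_1+s\delta\pi_1^2$, and
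\[
\E\|\bE_{IJ}\|\prec1+\sqrt{s\pi_1}+\sqrt\delta\,s\pi_1\lll s\pi_1 .
\]

\emph{Cross block: $I\subset S$, $J\subset N$.} The transposed block has the same norm. By \eqref{eq:pair}, $\|\bM\|\prec\pi_0+pB^2$, so $\E\|\bE_{IJ}\|\prec b(\tau)+\sqrt{sp}\,B$. For $\eta_\tau^\circ$ the last term vanishes. For $\eta_\tau$,
\[
spB^2\prec\frac{s\sqrt d}{p}\cdot\sqrt d\cdot\frac d{\sqrt n}\le b_+(\tau)^2 .
\]

\emph{Noise block: $I,J\subset N$.} For $\eta_\tau^\circ$, \eqref{eq:pair} gives $\|\bM\|\prec\pi_0$, so $\E\|\bE_{IJ}\|\prec b(\tau)$. For $\eta_\tau$ we use \eqref{eq:mehler}, since $\bM=\bC_J$. The term $k=0$ vanishes. For $1\le k<D$, Lemma \ref{lem:compare}(a) gives $\|\bDelta_k\|\prec\pi_0$ up to a negligible term, and Schur's inequality gives $\|\bT^{\circ k}\|\le\|\bT\|\le C(1+p/n)$. The sum over $k\ge D$ has diagonal $\prec\pi_0$ and off-diagonal entries $O(p^{-10})$. Thus $\|\bM\|\prec\pi_0+\pi_0^2p/n$, and $\E\|\bE_{IJ}\|\prec b_+(\tau)$.

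By hypothesis, $b(\tau)\lll s\pi_1$ in the case of $\eta_\tau^\circ$, and $b_+(\tau)\lll s\pi_1$ in the case of $\eta_\tau$. This completes the proof. \qed

\section{Proof of Theorem \ref{thm:general}(b)}\label{sec:lower}

Call a sequence of kernels \emph{normalized} if, for some constants $M\ge1$ and $\eps_0>0$,
\begin{align}
|f|\le M\qquad\text{and}\qquad\P\{\|\bK_f\|\le1\}\ge\eps_0 .
\end{align}
Write $\bK=\bK_f$, and measure the signal by
\[
I(f)\equiv s\max_\pm\E|f(\pm\mu+Z)| .
\]
The proof rests on four propositions. The first derives regularity from normalization, and the second bounds the signal. The third shows that $\bv$ then behaves like a generic direction. The fourth describes the noise well enough to exclude an atom.

\begin{proposition}\label{prop:regular}
A normalized sequence satisfies
\[
p\sigma^2=O(1),\qquad p\,\E f(Z)^4\to0,\qquad B^2\prec p^{-3/2}.
\]
If it is sign-preserving, then also $a_1\prec\sqrt n/p$.
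\end{proposition}

\begin{proposition}\label{prop:signal}
A normalized sequence satisfies $I(f)\to0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\sup\Psi\lll1$;
\item[(ii)] $\sup\Psi_+\lll1$ and $f$ is sign-preserving;
\item[(iii)] $\Psi_+(\tau)\lll1$, with $\tau\le\ell$, and $f$ is a positive multiple of $\eta_\tau$ clipped to $[-M,M]$.
\end{enumerate}
\end{proposition}

For $\im z>0$, define
\[
\bR(z)=(\bK_{NN}-z)^{-1},\qquad m_p(z)=\frac1{|N|}\tr\bR(z),\qquad\xi_p(z)=\tr(\bR(z)\bC).
\]

\begin{proposition}\label{prop:isotropy}
Let $f$ be normalized, with $I(f)\to0$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] $\max_j\E K_{jj}^2\to0$ and $\big\||\bK_{SS}|\,|\bv_S|\big\|\to0$.
\item[(b)] Let $\bA$ be a complex symmetric matrix that depends only on $(\btx_i)_{i\in N}$, with $\|\bA\|\le C$. Then $\bQ=\bK_{SN}\bA\bK_{NS}$ satisfies
\[
\sum_{j\ne l}|Q_{jl}|^2\to0,\qquad\frac1s\sum_{j\in S}|Q_{jj}-\tr(\bA\bC)|^2\to0 .
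\]
\item[(c)] For each fixed $z$ with $\im z>0$,
\[
\<\bv,(\bK-z)^{-1}\bv\>+\frac1{z+\xi_p(z)}\to0,\qquad m_p(z)+\frac1{z+\xi_p(z)}\to0 .
\]
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:structure}
Every normalized sequence has a subsequence along which $p\sigma^2$ tends to a limit $\sigma_0^2$ and one of the following holds in probability.
\begin{enumerate}
\item[(I)] $\bC\succeq\bC'$, where $\|p\bC'-\sigma_1^2\id\|_*=o(p)$ for a constant $\sigma_1>0$.
\item[(II)] $\|\bK_{NN}\|_*=o(p)$.
\item[(III)] $\|p\bC-\sigma_0^2(\id+\bK_{NN}/\zeta)\|_*=o(p)$ for a constant $\zeta\ne0$.
\end{enumerate}
Case (III) is needed only if $n^k\asymp p$ along the subsequence, for some integer $k$.
\end{proposition}

The propositions are proved in Sections \ref{sec:regular} to \ref{sec:structure}.

\begin{proof}[Proof of Theorem \ref{thm:general}(b)]
Let $f$ be a sequence of kernels as in one of the three assertions, and fix $\eps\in(0,1)$. For each $p$ there is $\Lambda>0$ with
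\[
\P\{0<\|\bK\|<\Lambda\}\le\eps/2\le\P\{\|\bK\|\le\Lambda\}.
\]
Indeed, take $\Lambda$ small if $\P\{\bK=0\}\ge\eps/2$, and an $\eps/2$-quantile of $\|\bK\|$ otherwise. Divide $f$ by $\Lambda$, so that $\Lambda=1$.

For fixed $M\ge1$, let $f_M$ be $f$ clipped to $[-M,M]$. We have $\bK_{f_M}=\bK$ whenever $\|\bK\|\le M$. So $f_M$ is normalized, and $I(f_M)\to0$ by Proposition \ref{prop:signal}.

\emph{Step 1: large norms.} Call $j\in S$ bad if row $j$ of $\bK$ has an entry of modulus greater than $1$. By \eqref{eq:standard} and Lemma \ref{lem:compare}(a), this has probability at most
\[
2p\,\E f_1(Z)^4+2I(f_1)+\E f_1(W_{jj})^2+o(1),
\]
which tends to zero. Let $\bv'$ be $\bv$ with the bad coordinates set to zero. Then $\|\bv-\bv'\|=o_\P(1)$ and $\bK\bv'=\bK_{f_1}\bv'$. Apply parts (a) and (b) of Proposition \ref{prop:isotropy} to $f_1$, with $\bA=\id$. Since $\tr\bC=p\sigma^2+o_\P(1)$ by Lemma \ref{lem:compare}(a), there is a constant $C_1$ such that
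\[
\<\bv',\bK\bv'\>=o_\P(1),\qquad\|\bK\bv'\|\le C_1+o_\P(1).
\]
Therefore, on the event $\|\bK\|\ge1$,
\begin{align}
\frac{|\<\bv,\bK\bv\>|}{\|\bK\|}=o_\P(1),\qquad
\cO(f)\le\|\bv-\bv'\|+\frac{\|\bK\bv'\|}{\|\bK\|}\le\frac{C_1}{\|\bK\|}+o_\P(1).\label{eq:large}
\end{align}
As $\eps$ is arbitrary, the first bound proves $\<\bv,\bK\bv\>/\|\bK\|\to0$.

Suppose now, for a contradiction, that $\P\{\cO(f)\ge\eps\}\ge\eps$ along a subsequence. Take $M=1+2C_1/\eps$. By \eqref{eq:large}, the event
\[
\mathcal B=\{\cO(f)\ge\eps,\ 1\le\|\bK\|\le M\}
\]
has probability at least $\eps/4$ for large $p$ in the subsequence. On $\mathcal B$ we have $\bK=\bK_{f_M}$, so from now on we work with $f_M$.

\emph{Step 2: an atom in the limit.} Pass to the subsequence of Proposition \ref{prop:structure}. We use its conclusion, Proposition \ref{prop:isotropy}(b) for $\bA=\id$, the limit $\tr\bC\to\sigma_0^2$, and Proposition \ref{prop:isotropy}(c) for $z$ in a countable dense set. These are countably many limits in probability. We can therefore choose, for each $p$, an outcome in $\mathcal B$ such that all of them hold along the chosen outcomes.

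Let $\lambda_p'$ be the eigenvalue that realizes $\cO(f)$. Along a further subsequence, $\lambda_p'\to\lambda$ with $1\le|\lambda|\le M$. We may also assume that the empirical eigenvalue distribution of $\bK_{NN}$ converges to a law $\cL$, with Stieltjes transform $m(z)=\int(x-z)^{-1}\cL({\rm d}x)$.

By Proposition \ref{prop:isotropy}(c), the spectral measure of $\bK$ at $\bv$ also converges to $\cL$, and
\begin{align}
\xi_p(z)\to-z-1/m(z).\label{eq:xi}
\end{align}
That spectral measure has mass at least $\eps^2$ at $\lambda'_p$. Hence $w\equiv\cL(\{\lambda\})\ge\eps^2$. For $z=\lambda+iy$ and $y\downarrow0$, we thus have
\begin{align}
(\lambda-z)\,m(z)\to w>0,\qquad|m(z)|\to\infty.\label{eq:atom}
\end{align}

\emph{Step 3: there is no such atom.} The relations below hold on a dense set of $z$, and so by continuity for all $\im z>0$.

In case (I), $\im\bR\succeq0$ gives $\im\xi_p\ge\sigma_1^2\im m_p+o(1)$. By \eqref{eq:xi}, $\im m/|m|^2\ge\sigma_1^2\im m$. So $|m|\le1/\sigma_1$, which contradicts \eqref{eq:atom}.

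In case (II), $\cL$ is the point mass at zero, whereas $|\lambda|\ge1$.

In case (III), $\xi_p\to\sigma_0^2(m+(1+zm)/\zeta)$. Together with \eqref{eq:xi}, this gives
\[
\frac1m+z+\frac{\sigma_0^2}\zeta+\frac{\sigma_0^2}\zeta\,(z+\zeta)\,m=0 .
\]
Let $z\to\lambda$ as in \eqref{eq:atom}. If $\sigma_0=0$ we get $\lambda=0$, which is false. Otherwise $(z+\zeta)m$ stays bounded, so $\zeta=-\lambda$ and $(z+\zeta)m\to-w$. The equation becomes
\[
\sigma_0^2(1-w)=\lambda^2 .
\]
On the other hand, Proposition \ref{prop:isotropy}(b) with $\bA=\id$ shows that the average squared norm of the rows of $\bK_{SN}$ tends to $\sigma_0^2$. Every row has norm at most $\|\bK\|$, so $\sigma_0^2\le\lambda^2$. Since $w>0$, this is a contradiction.
\end{proof}

\begin{remark}\label{rem:other}
Only case (III) needs the eigenvalue to be maximal in modulus, rather than comparable to $\|\bK\|$. Suppose that, for every $k$, the sequence $n^k/p$ has no finite positive limit point. Then, after enlarging $M$, the proof applies simultaneously to all eigenvectors whose eigenvalue is non-zero and at least $c\|\bK\|$ in modulus, for any fixed $c>0$.
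\end{remark}

\subsection{Proof of Proposition \ref{prop:regular}}\label{sec:regular}

\emph{Variance.} Fix $j\in N$. Given $\btx_j$, the variables $K_{ij}^2$, $i\in N\setminus\{j\}$, are independent and bounded by $M^2$. By Lemma \ref{lem:compare}(a), their mean is $(1+o(1))\sigma^2$ up to a negligible term. If $p\sigma^2\to\infty$ along a subsequence, Chebyshev's inequality shows that the norm of row $j$ diverges in probability. This contradicts normalization.

\emph{Fourth moment.} Fix $a>0$ and let $\pi=\P\{|f(Z)|>a\}$. Then $p\pi=O(1)$ by the variance bound. Suppose that $p\pi\to c>0$ along a subsequence. Fix a set $J\subset N$ of constant size and condition on $(\btx_j)_{j\in J}$. The vectors $(W_{ij})_{j\in J}$, $i\in N\setminus J$, are independent and $\delta$-standard. Each event $|K_{ij}|>a$ has probability $(c+o(1))/p$, and two such events with the same $i$ occur together with probability $O(p^{-2})$.

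The counts $\#\{i\in N\setminus J:|K_{ij}|>a\}$, $j\in J$, therefore converge to independent Poisson variables of mean $c$. If $\|\bK\|\le1$, every count is at most $a^{-2}$. The limiting probability of this event is less than $\eps_0$ when $|J|$ is large, a contradiction. So $p\pi\to0$ for every $a>0$. Since $p\,\E f(Z)^4\le a^2p\sigma^2+M^4p\pi$, the claim follows.

\emph{The second moment matrix.} Split $N$ into sets $J,J'$ of size at least $p/3$. We claim that
\begin{align}
\P\{\|\bC_J\|\le3\ell^2/p\}\ge\eps_0-o(1).\label{eq:Cbound}
\end{align}
For $j\in J'$ let $\bk_j=(K_{ij})_{i\in J}$. Conditioning on $\btx_j$, Chernoff's bound gives $\P\{\|\bk_j\|^2>\ell\}\le(C/\ell)^{\ell/M^2}$ up to a negligible term. So this probability is negligible.

Now condition on $(\btx_i)_{i\in J}$, and let $\by$ be a top unit eigenvector of $\bC_J$. The variables $Y_j=\<\by,\bk_j\>^2\wedge\ell$, $j\in J'$, are independent, and $\sum_jY_j\le\|\bK\|^2$. By the tail bound and Markov's inequality, with probability $1-o(1)$ their conditional mean is at least $\|\bC_J\|-p^{-2}$. The conditional variance of $\sum_jY_j$ is at most $\ell$ times its conditional mean. Thus, if $\|\bC_J\|>3\ell^2/p$, the conditional probability of $\sum_jY_j\le1$ is $O(1/\ell)$. This proves \eqref{eq:Cbound}.

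\emph{Hermite coefficients.} For a typical family $\tr\bC_J\le C$. So the event in \eqref{eq:Cbound} implies $\|\bC_J\|_F^2\le C\ell^2/p$, and then only a fraction $o(1)$ of the pairs $i\ne l$ satisfy $|C_{il}|>\ell^2p^{-3/2}$. This fraction is a bounded U-statistic, and it concentrates around its mean. Hence, for a fixed pair $i\ne l$,
\begin{align}
\P\{|C_{il}|>\ell^2p^{-3/2}\}\to0.\label{eq:Centry}
\end{align}
We have $C_{il}=\sum_{k,k'}a_ka_{k'}\E H_k(g_1)H_{k'}(g_2)$, where $\bg$ is centered with covariance
\[
\id+\frac1{\sqrt n}\begin{pmatrix}W_{ii}&W_{il}\\W_{il}&W_{ll}\end{pmatrix}.
\]
By Lemma \ref{lem:compare}(b), the terms with $k+k'\ge2D$ contribute $O(p^{-10})$. By \eqref{eq:gen}, the others form a polynomial of degree less than $D$ in $(W_{ii},W_{ll},W_{il})$. In this polynomial the monomial $W_{il}^k$ has coefficient $a_k^2n^{-k/2}$.

The triple $(W_{ii},W_{ll},W_{il})$ converges in law to a non-degenerate Gaussian vector. Suppose that the largest coefficient, in modulus, is not $O(\ell^2p^{-3/2})$. Divide by it and pass to a subsequence. Then \eqref{eq:Centry} produces a non-zero polynomial that vanishes almost surely at this Gaussian vector, which is impossible. Hence $B^2=O(\ell^2p^{-3/2})$.

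\emph{Sign-preserving kernels.} Here $a_1=\E|Zf(Z)|$. By Lemma \ref{lem:compare}(a), every diagonal entry of $\bDelta_1$ equals $(1+o(1))a_1$ up to a negligible term. The matrix $\bDelta_1\bT\bDelta_1\preceq\bC_J$ has rank at most $n$, so $\tr\bDelta_1^2\le n\|\bC_J\|$. Together with \eqref{eq:Cbound}, this gives $pa_1^2\prec n/p$. \qed

\subsection{Proof of Proposition \ref{prop:signal}}

Let $\phi$ be the standard normal density. Since $\mu\le\ell$, the region $|x|>2\ell$ contributes a negligible amount to $\int|f(x)|\phi(x\mp\mu)\,{\rm d}x$. Cover $[-2\ell,2\ell]$ by $O(\ell^2)$ intervals of the form $U=\pm[y,y+1/\ell]$, where $y\ge0$ is a multiple of $1/\ell$. On $U$,
\[
\frac{\phi(x\mp\mu)}{\phi(x)}\le e^{\mu|x|-\mu^2/2}\le e\cdot e^{y^2/2-(y-\mu)^2/2}.
\]
By boundedness, Cauchy--Schwarz and Proposition \ref{prop:regular},
\[
\int_U|f|\phi\le\min\big\{Me^{-y^2/2},\ \sigma e^{-y^2/4}\big\}\le\frac{Ce^{-y^2/2}}{b(y)} .
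\]
So $U$ contributes at most $C\Psi(y)$ to $I(f)$. This proves (i).

If $f$ is sign-preserving and $y\ge1/\ell$, then also
\[
\int_U|f|\phi\le\ell a_1\prec\frac{\sqrt n}p=e^{-y^2/2}\frac{\sqrt n}{d(y)} .
\]
The contribution of $U$ is then $\prec\Psi_+(y)$. The two intervals with $y=0$ contribute $O(s\sigma)=o(1)$. This proves (ii).

In (iii), let $f$ be the clipped version of $a\eta_\tau$, and put $\theta=a\wedge1$. Then
\[
(\theta/\ell)\,\ind(|x|\ge\tau+1/\ell)\le|f(x)|\le M\theta(1+|x|)\,\ind(|x|>\tau).
\]
The left inequality gives $\theta^2e^{-\tau^2/2}\prec\sigma^2$ and $\theta e^{-\tau^2/2}\prec a_1$. By Proposition \ref{prop:regular}, $\theta\prec1/b_+(\tau)$. The right inequality then gives $I(f)\prec s\theta e^{-(\tau-\mu)_+^2/2}\prec\Psi_+(\tau)$. \qed

\subsection{Proof of Proposition \ref{prop:isotropy}}

We first show that quadratic forms in a row of $\bK$ concentrate, at the same value for rows in $S$ and rows in $N$. This needs an argument, because the two kinds of data columns have different variances and $f$ need not be continuous.

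\begin{lemma}\label{lem:quad}
Let $f$ be normalized, $J\subset N$, and $\bx\sim\normal(0,\gamma^2\id_n)$ with $\gamma^2\in\{1,1+\kappa\}$. Uniformly over typical $(\btx_i)_{i\in J}$ and real symmetric $\bA$ with $\|\bA\|\le1$,
\[
\E_\bx\big(\<\bk(\bx),\bA\bk(\bx)\>-\tr(\bA\bC_J)\big)^2\to0 .
\]
\end{lemma}

\begin{proof}
Write $f=P+h$ with $P=\sum_{k<D}a_kH_k$, and put $\bar h=h+2P$. By Proposition \ref{prop:regular}, the coefficients of $P$ are $O(p^{-1/2})$, and
\begin{align}
\E\{h(Z)^2+\bar h(Z)^2\}=O(1/p),\qquad\E\{h(Z)^4+\bar h(Z)^4\}=o(1/p).\label{eq:hmom}
\end{align}
The variables $g_i=\<\bx,\btx_i\>/\sqrt n$ form a $\delta$-standard vector. Write $h_i=h(g_i)$, $\bar h_i=\bar h(g_i)$ and $\mathbf p=(P(g_i))_{i\in J}$. Then
\begin{align}
\<\bk,\bA\bk\>=\<\mathbf p,\bA\mathbf p\>+\sum_iA_{ii}h_i\bar h_i+\sum_{i\ne l}A_{il}h_i\bar h_l.\label{eq:three}
\end{align}
We show that each term is within $o(1)$, in $L^2$, of a constant that does not depend on $\gamma$. Taking expectations at $\gamma=1$ then identifies the sum of these constants as $\tr(\bA\bC_J)+o(1)$.

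\emph{First term.} Outside an event of negligible probability, $\max_i|g_i|\le\ell$, and so $|P(g_i)|+|P'(g_i)|\prec p^{-1/2}$. Let $\bZ_J$ be the matrix with columns $\btx_i$, $i\in J$. The gradient of the first term with respect to $\bx$ is
\[
2n^{-1/2}\,\bZ_J\,{\rm diag}(P'(g_i))\,\bA\mathbf p,
\]
which has norm $\prec p^{-1/2}+n^{-1/2}$. By the Gaussian Poincar\'e inequality, the variance tends to zero. Multiplying $\bx$ by $\sqrt{1+\kappa}$ changes $\mathbf p$ by $\prec\kappa$ in norm. The two means thus differ by $o(1)$.

\emph{Second term.} Put $e_h=\E h(Z)\bar h(Z)$. By Lemma \ref{lem:compare}(a) and \eqref{eq:hmom}, for $i\ne l$,
\[
\E h_i\bar h_i=e_h+o(1/p),\qquad\E h_i\bar h_ih_l\bar h_l=e_h^2+o(1/p^2),\qquad\E h_i^2\bar h_i^2=o(1/p).
\]
So this term equals $e_h\tr\bA+o(1)$ in $L^2$.

\emph{Third term.} Its second moment is $\sum A_{il}A_{i'l'}\E h_i\bar h_lh_{i'}\bar h_{l'}$, summed over $i\ne l$ and $i'\ne l'$. Suppose that $i$ or $i'$ differs from the other three indices. The product then has no Hermite component of total degree less than $D$, and Lemma \ref{lem:compare}(b) bounds its expectation by $Cp^{-10}$. Such terms contribute $o(1)$ in total.

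Let $\bA^\circ$ be the off-diagonal part of $\bA$, so that $\|\bA^\circ\|\le2$. The terms with $i=i'$ sum to
\[
\E\sum_ih_i^2\Big(\sum_lA^\circ_{il}\bar h_l\Big)^2\le4\,\E\Big\{\max_ih_i^2\sum_l\bar h_l^2\Big\}
\le4\Big(\E\sum_ih_i^4\Big)^{1/2}\Big(\E\Big(\sum_l\bar h_l^2\Big)^2\Big)^{1/2}.
\]
This is $o(1)$ by \eqref{eq:hmom} and Lemma \ref{lem:compare}(a). The only terms left have $i'=l$ and $l'=i$. They contribute at most $C\|\bA\|_F^2/p^2\le C/p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:isotropy}]
(a) The variable $W_{jj}-\mu\omega_j^2$ has the law of $(1+\kappa\omega_j^2)(\chi_n^2-n)/\sqrt n$. This converges in total variation to $\normal(0,2)$, which is absolutely continuous with respect to $\normal(0,1)$. The kernel is bounded, and both $\E|f(Z)|$ and $\E|f(\mu+Z)|$ tend to zero. Hence $\max_j\E K_{jj}^2\to0$. For $j\in S$, \eqref{eq:standard} and Lemma \ref{lem:compare}(a) give
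\[
\E\Big(\sum_{l\in S\setminus\{j\}}|K_{jl}|\Big)^2\le2I(f)^2+2MI(f)+o(1)\to0 .
\]
Averaging over $j\in S$ proves (a).

(b) The claim about the diagonal is Lemma \ref{lem:quad}, applied to the real and imaginary parts of $\bA$. For the other entries, condition on $\bu$ and $(\btx_i)_{i\in N}$. The rows of $\bK_{SN}$ are then independent. Let $\bM_j$ be the second moment matrix of row $j$. Its diagonal entries are $O(1/p)$. By \eqref{eq:pair} and Proposition \ref{prop:regular}, its other entries are $\prec p^{-3/2}$ in modulus. The same bounds hold for $\bC$, so
\begin{align}
\|\bM_j\|_F\prec p^{-1/2},\qquad\|\bC\|_F\prec p^{-1/2}.\label{eq:frob}
\end{align}
For $j\ne l$, the conditional expectation of $|Q_{jl}|^2$ is $\tr(\bM_j\bA\bM_l\bA^*)\prec1/p$. The sum over all pairs is $\prec s^2/p\lll1$.

(c) Apply (b) with $\bA=\bR(z)$. By the Schur complement formula, the $S\times S$ block of $(\bK-z)^{-1}$ is $(\bK_{SS}-z-\bQ)^{-1}$, and its norm is at most $1/\im z$. By (a) and (b),
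\[
\big\|(\bK_{SS}-z-\bQ)\bv_S+(z+\xi_p)\bv_S\big\|\to0 .
\]
Since $\im\xi_p\ge0$, we have $|z+\xi_p|\ge\im z$. The first limit follows.

For $j\in N$, let $J=N\setminus\{j\}$, $\bR^{(j)}=(\bK_{JJ}-z)^{-1}$ and $\bk_j=(K_{ij})_{i\in J}$. Then
\[
R_{jj}=\big(K_{jj}-z-\bk_j^\sT\bR^{(j)}\bk_j\big)^{-1}.
\]
By Lemma \ref{lem:quad}, the quadratic form equals $\tr(\bR^{(j)}\bC_J)+o_\P(1)$. When padded with zeros, $\bR^{(j)}$ differs from $\bR$ by a matrix of rank one and norm at most $2/\im z$. So by \eqref{eq:frob} this trace is $\xi_p+o_\P(1)$. Thus $R_{jj}+1/(z+\xi_p)\to0$ in probability, and also in $L^1$ because it is bounded. Averaging over the exchangeable indices $j\in N$ gives the second limit.
\end{proof}

\subsection{Proof of Proposition \ref{prop:structure}}\label{sec:structure}

Pass to a subsequence along which $p\sigma^2$ and $\sqrt p\,a_k$, $k<D$, converge, and $n^k/p$ converges in $[0,\infty]$ for each $k\le D$. Let $q$ be the largest $k$ for which the last limit is finite. Then $0\le q<D$. Put
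\[
\sigma_1^2=\lim\;p\sum_{k>q}a_k^2,\qquad\zeta=\lim\;a_qn^{q/2}/\sqrt{q!}\,.
\]
Both limits are finite. By Lemma \ref{lem:compare}(a), uniformly in $i\in N$ and $k<D$,
\begin{align}
C_{ii}=\sigma^2+o(1/p),\qquad(\bDelta_k)_{ii}=a_k+o(p^{-1/2}).\label{eq:Delta}
\end{align}

Let $\bC'$ be the sum of the terms with $k>q$ in \eqref{eq:mehler}, so that $\bC\succeq\bC'$. By \eqref{eq:Delta}, the diagonal entries of $p\bC'$ are $\sigma_1^2+o(1)$. By Cauchy--Schwarz, its other entries are at most $C|T_{il}|^{q+1}$ in modulus. Further,
\[
\E\sum_{i\ne l}T_{il}^{2q+2}\le Cp^2/n^{q+1}=o(p).
\]
Since $\|\cdot\|_*\le\sqrt p\,\|\cdot\|_F$, we obtain $\|p\bC'-\sigma_1^2\id\|_*=o_\P(p)$. If $\sigma_1>0$, this is case (I).

Suppose $\sigma_1=0$, and write $\sum_{k\le q}a_kH_k(y)=\sum_{k\le q}b_ky^k\equiv P_q(y)$. Here $b_k=O(p^{-1/2})$ and $b_q=a_q/\sqrt{q!}$. We change $\bK_{NN}$ in three steps, each of squared Frobenius norm $o_\P(p)$.
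\begin{enumerate}
\item Set the diagonal to zero. Indeed $\E K_{jj}^2\to0$ for $j\in N$, by the proof of Proposition \ref{prop:isotropy}(a), which for these $j$ uses only boundedness and $\sigma\to0$.
\item Replace $f$ by $P_q$. This uses Lemma \ref{lem:compare}(a) and $\E(f-P_q)(Z)^2=o(1/p)$.
\item Replace $W_{il}=\gamma_i\gamma_l\sqrt n\,T_{il}$ by $\sqrt n\,T_{il}$. This changes each entry by $\prec(np)^{-1/2}$.
\end{enumerate}
The result is $\sum_{k\le q}b_kn^{k/2}(\bT^{\circ k}-\id)$. We have $\|\bT^{\circ k}-\id\|_*\le2p$, and $b_kn^{k/2}\to0$ for $k<q$. Therefore
\begin{align}
\|\bK_{NN}-\zeta(\bT^{\circ q}-\id)\|_*=o_\P(p).\label{eq:Knuc}
\end{align}
If $\zeta=0$, this is case (II).

If $\zeta\ne0$, then $n^q\asymp p$. For $k<q$, Proposition \ref{prop:regular} gives $pa_k^2\prec\sqrt{n^k/p}\prec n^{-1/2}$. By \eqref{eq:Delta}, the terms of \eqref{eq:mehler} with $k\ne q$ have total trace $o(1)$, and they are positive semidefinite. Also $pa_q^2\to\sigma_0^2$, so \eqref{eq:Delta} yields
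\[
\|p\bC-\sigma_0^2\,\bT^{\circ q}\|_*=o_\P(p).
\]
Combined with \eqref{eq:Knuc}, this is case (III). \qed

\end{document}
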